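# Global Convergence in Polynomial Time for Distributionally Robust Survival Models with Outlier Trimming

Claude

*Autonomous unpublished manuscript*

## Abstract

Survival models trained on heterogeneous and contaminated data must protect difficult subpopulations without fitting outliers. Kim, Jo, and Chae recently formulated this task as a coupled distributionally robust problem and proved local convergence of an alternating algorithm. Their theorem requires a nearby initialization, an exact and smoothly varying inner maximizer, and a nondegenerate solution at which no observation is removed. We give a global guarantee that needs none of these conditions. From any starting point, a modified algorithm reaches an $\eta$-stationary point of the original objective in $\widetilde O(\eta^{-4})$ iterations, using only approximate inner maximization. For the Cox loss with bounded smooth risk scores, the iteration count is independent of the sample size, the censoring pattern, and ties. We show that exact inner maximization of this loss is NP-hard, and we give an additive approximation scheme for it. The complete algorithm therefore runs in time polynomial in $1/\eta$ and nearly linear in the sample size. We also extend the local linear rate of the original scheme to solutions that remove outliers entirely.

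## 1 Introduction

Time-to-event data often combine several patient groups and contain corrupted records. A model fitted to the average loss may predict poorly for a small group. A model fitted to the hardest observations may instead be driven by the corrupted ones.

Distributionally robust optimization (DRO) addresses the first problem by training against a worst-case reweighting (Duchi & Namkoong, 2021; Hu & Chen, 2024). For additive losses, DORO (Zhai et al., 2021) also addresses the second by first discarding the largest losses. This sorting argument is unavailable for the Cox partial likelihood (Cox, 1972), where each weight also enters the risk sets of other observations.

Recently, Kim, Jo, and Chae (2026), henceforth KJC, proposed a coupled formulation for such losses. An outer minimization refines the sample weights, and an inner maximization selects a difficult subpopulation of the refined sample. Their algorithm updates the outer weights using the KKT multipliers of the inner problem. Its convergence guarantee, their Theorem 3, is a local linear rate.

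This guarantee has four restrictions. The initialization must be close to the solution. A nonconcave inner problem must be solved exactly at every step. The inner maximizer must be unique and smooth, and the outer solution nondegenerate. Finally, every refined weight must be positive, which excludes any solution that removes an outlier.

To lift these restrictions, we change the algorithm in two main ways. We let the subpopulation size vary slightly under a quadratic penalty, so that every approximate inner maximizer yields a usable multiplier. We also average the exponentiated gradient iterates, so that a regret bound certifies stationarity even at the boundary of the simplex. For the Cox loss, the nesting of the risk sets then allows the inner problem to be approximated by dynamic programming.

The paper makes three contributions.

- **Global convergence.** Our main result, Theorem 2, gives an $\eta$-stationary point after $\widetilde O(\eta^{-4})$ approximate inner maximizations from any initialization. It assumes no uniqueness, complementarity, curvature, or positivity at a solution.
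- **Polynomial running time for the Cox loss.** The exact inner step assumed by KJC is NP-hard (Proposition 2), but it can be approximated in time linear in the sample size (Theorem 1). To our knowledge, this gives the first polynomial-time guarantee for the coupled Cox problem.
- **A linear rate at trimmed solutions.** Theorem 3 proves the local rate of KJC, for their own scheme, under weaker hypotheses that allow zero weights.

The global guarantee concerns stationarity and has a sublinear rate. It does not assert global optimality of the outer variables.

## 2 Related Work

**Robust Survival Analysis.** Hu & Chen (2024) adapt DRO to survival losses by sample splitting or by passing to a full Cox likelihood, without an outlier-removal step. Zhai et al. (2021) combine trimming with DRO for additive losses. The formulation studied here, and the idea of driving exponentiated outer updates by inner multipliers, are due to KJC.

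**Minimax Problems with Coupled Constraints.** The recent complexity bounds of Cao et al. (2026) and Zhang et al. (2026) assume a concave inner problem. Cao et al. use a quadratic penalty, as we do. They also discuss a hypergradient method for nonconcave problems, which approximates a gradient of the value function; in our setting that gradient need not exist. Without concavity, even first-order stationary points of smooth minimax problems are PPAD-hard to find and require exponentially many queries (Bernasconi & Castiglioni, 2026; Bernasconi et al., 2026). Positive results impose additional regularity on the inner problem (Lu & Wang, 2026; Dong et al., 2026).

The closest general result is that of Bolte et al. (2026), who justify multiplier-based descent without uniqueness or smoothness of the inner solution. Their guarantee is asymptotic and requires an exact global primal–dual solver and a locally Lipschitz definable objective. We obtain a finite-time bound with inexact solutions. We also cover the Cox loss, which need not be Lipschitz on the simplex.

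**Nonsmooth Optimization and Approximation.** For uncoupled smooth minimax problems with a maximization oracle, weak convexity gives $O(\eta^{-4})$ rates (Davis & Drusvyatskiy, 2019; Jin et al., 2020). The coupled value function is not weakly convex in general.

Our outer loop is a version of the online-to-nonconvex conversion of Cutkosky et al. (2023). That technique has been extended to weakly convex objectives without randomization (Ji & Yuan, 2026), to constraints (Buzaglo & Kornowski, 2026; Li et al., 2026), and to bilevel problems with a strongly convex lower level (Kornowski et al., 2024). Our approximation scheme follows the rounding approach of Ibarra & Kim (1975), and our reduction embeds a subset-sum quadratic in the manner of Sahni (1974). The local analysis uses a Bregman energy, as in Azizian et al. (2024). The new ingredients are the multiplier inequality for the relaxed coupled problem and the analysis of the Cox loss as a function of its weights.

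## 3 Problem Setup

We first describe the problem for a general loss, then recall the existing guarantee and define stationarity.

Let $\mathcal S$ be the probability simplex in $\mathbb R^n$, and let $\bar p\in\mathcal S$ have positive entries. Write $\mathcal Q_\gamma(w)=\{q\in\mathcal S:q\le w/\gamma\}$. Inequalities, positive parts, and subtraction of scalars are coordinatewise. Fix $\alpha\in(0,1)$, $\epsilon\in[0,1)$, and a compact convex set $\Theta\subset\mathbb R^d$ of diameter at most $D$. With $\mathcal W=\mathcal Q_{1-\epsilon}(\bar p)$ and $\mathcal X=\mathcal W\times\Theta$, the coupled problem is

$$
\min_{x=(w,\theta)\in\mathcal X}F(x),\qquad F(w,\theta)=\max_{q\in\mathcal Q_\alpha(w)}\mathcal L(q,\theta).\tag{1}
$$

The refined weight vector $w$ is denoted by $q'$ in KJC.

To obtain bounds independent of $n$, we use the norms

$$
\|g\|_{\bar p}=\Big(\sum_i\bar p_ig_i^2\Big)^{1/2},\qquad \|v\|_*=\max_i\frac{|v_i|}{\bar p_i}.
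$$

On $\mathbb R^n\times\mathbb R^d$, set $\|(g,e)\|_{\bar p}=\|g\|_{\bar p}+\|e\|_2$ and $\|(v,e)\|_*=\max\{\|v\|_*,\|e\|_2\}$. Then $|\langle s,\xi\rangle|\le\|s\|_{\bar p}\|\xi\|_*$. Let $\ell_\sigma=1+\log(1/\sigma)$.

**Assumption 1.** The loss is continuous on $\mathcal S\times\Theta$ and twice continuously differentiable near every point with $q>0$. There is $A\ge1$ such that $|\mathcal L|\le A$ and

$$
\|\nabla_\theta\mathcal L\|_2,\ \|\nabla^2_{\theta\theta}\mathcal L\,e\|_2\le A,\qquad
\|\nabla_q\mathcal L\|_{\bar p},\ \|\nabla^2_{q\theta}\mathcal L\,e\|_{\bar p}\le A\ell_\sigma,\qquad
|v^\top\nabla^2_{qq}\mathcal L\,v|\le A\sigma^{-2}
$$

whenever $\sigma\in(0,1]$, $(q,\theta)\in\mathcal S\times\Theta$, $q\ge\sigma\bar p$, $\|v\|_*\le1$, and $\|e\|_2\le1$.

Every loss that is $C^2$ near $\mathcal S\times\Theta$ satisfies this assumption for some $A$. It also allows derivatives to diverge at the boundary, as they can for the Cox loss. Unless stated otherwise, $C$ denotes a constant, varying between occurrences, that is bounded by a polynomial in $A$, $D$, $1/\alpha$, $1/(1-\alpha)$, and $1/(1-\epsilon)$.

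**The existing guarantee.** KJC prove local R-linear convergence, with exact inner maximization, to a point $x^\star$ with $w^\star>0$ and $\theta^\star$ interior. They assume:

- (i) The loss is $C^2$ near the solution. For $x$ near $x^\star$, the inner maximizer is unique and has a coordinate strictly between its bounds, and the maximizer and its multipliers are $C^1$ in $x$.
- (ii) The outer KKT conditions hold, with a positive multiplier for every active bound.
- (iii) The Hessian of $F$ is positive definite along directions that preserve the simplex constraint and the active bounds.

**Stationarity.** Let $x=(w,\theta)\in\mathcal X$, $q\in\mathcal Q_\alpha(w)$, and $\nu\in\mathbb R$, and suppose $\mathcal L$ is $C^1$ near $(q,\theta)$. With $g=\nabla_q\mathcal L(q,\theta)$, define

$$
\begin{aligned}
s(q,\nu,\theta)&=\big((g-\nu)_+/\alpha,\ \nabla_\theta\mathcal L(q,\theta)\big),\\
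r(q,\nu,x)&=\langle(g-\nu)_+,w/\alpha\rangle-\langle g-\nu,q\rangle\\
&=\langle(g-\nu)_+,w/\alpha-q\rangle+\langle(\nu-g)_+,q\rangle.
\end{aligned}
$$

The residual $r$ is nonnegative. It vanishes exactly when the inner KKT conditions hold with simplex multiplier $\nu$. At an inner maximizer with $r=0$, the vector $s$ is the update direction of KJC.

**Definition 1.** A point $x=(w,\theta)\in\mathcal X$ is *$\eta$-stationary* if there are finitely many pairs $(q_t,\nu_t)$ as above and a convex combination $\bar s$ of the vectors $s(q_t,\nu_t,\theta)$ such that:

- (S1) $\mathcal L(q_t,\theta)\ge F(x)-\eta$ for all $t$;
- (S2) $r(q_t,\nu_t,x)\le\eta$ for all $t$;
- (S3) $\langle\bar s,x-x'\rangle\le\eta$ for all $x'\in\mathcal X$.

A $0$-stationary point is called *stationary*.

For a $C^1$ loss and $w>0$, stationarity is the classical multiplier condition that every local minimizer satisfies (Gauvin & Dubeau, 1982). It can be weaker than Clarke stationarity, and under (i) it reduces to the outer KKT conditions. Condition (S1) requires nearly *global* inner maximizers. Condition (S3) ranges over all of $\mathcal X$, so it excludes the spurious boundary fixed points of mirror descent (Chen et al., 2024).

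Stationarity also extends the two-stage structure that KJC establish for additive losses. Each $q_t$ selects the top $\alpha$-fraction of $w$ according to its own gradient, and $w$ trims the top $\epsilon$-fraction of $\bar p$ according to the averaged multipliers.

## 4 Proposed Method

We relax the inner problem, show that approximate solutions of the relaxation give valid multipliers, and then specialize to the Cox loss. All proofs are in the appendix.

### 4.1 Formulation

Even for additive losses, $F(\cdot,\theta)$ is concave and piecewise linear, so it has no quadratic lower model at a kink. We remove these kinks by softening the constraint on the subpopulation size.

Fix $0<\sigma\le(1-\alpha)/8$ with $1/\sigma$ an integer, and write $\ell=\ell_\sigma$. Represent a subpopulation by a vector $0\le z\le w$ of mass $m(z)=\sum_iz_i$. Define

$$
\mathcal Z(w)=\{z:0\le z\le w,\ \alpha\le m(z)\le\alpha+4\sigma\},
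$$

$$
\mathsf q(z)=(1-\sigma)\frac z{m(z)}+\sigma\bar p,\qquad P(m)=3A\Big(\frac{m-\alpha-2\sigma}{\sigma}\Big)^2.
$$

The relaxed inner problem is

$$
\Psi(w,\theta)=\max_{z\in\mathcal Z(w)}\psi(z,\theta),\qquad \psi(z,\theta)=\mathcal L(\mathsf q(z),\theta)-P(m(z)).\tag{2}
$$

An *inner call* at $x=(w,\theta)$ returns any $z\in\mathcal Z(w)$ with $\psi(z,\theta)\ge\Psi(x)-\sigma^4$. Different calls need not be consistent with one another.

### 4.2 Structural analysis of the relaxed problem

The relaxation changes the objective only slightly.

**Lemma 1 (Value approximation).** *Under Assumption 1, for all $x,x'\in\mathcal X$,*

$$
|\Psi(x)-F(x')|\le C\ell\,(\sigma+\|x-x'\|_*).
$$

With $m=m(z)$ and $g=\nabla_q\mathcal L(\mathsf q(z),\theta)$, differentiation gives

$$
\nabla_z\psi=\frac{1-\sigma}{m}(g-\nu),\qquad \nu=\frac{\langle g,z\rangle}{m}+\frac{mP'(m)}{1-\sigma}.\tag{3}
$$

The threshold $\nu$ is thus explicit, even if no coordinate lies strictly between its bounds. The next result takes the place of the supergradient formula of KJC and requires no stability of the inner solution.

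**Proposition 1 (Multipliers from approximate maximizers).** *Under Assumption 1, let an inner call at $x=(w,\theta)$ return $z$, and set $\tilde s=\big((\nabla_z\psi(z,\theta))_+,\nabla_\theta\psi(z,\theta)\big)$.*

*(a) We have $\|g-\nu\|_{\bar p}\le C\ell$, $\|\tilde s\|_{\bar p}\le C\ell$, and*

$$
\langle(g-\nu)_+,w\rangle-\langle g-\nu,z\rangle\le C\sigma.
$$

*(b) Every $x'=(w',\theta')\in\mathcal X$ with $\|w'-w\|_1\le\sigma$ satisfies*

$$
\Psi(x')\ge\psi(z,\theta)+\langle\tilde s,x'-x\rangle-C\sigma^{-2}\|x'-x\|_*^2.
$$

### 4.3 Non-decomposable survival losses

Observation $i$ has time $y_i$, event indicator $\delta_i\in\{0,1\}$, and risk score $f_i(\theta)$. Put $a_i=e^{f_i(\theta)}$. The weighted Cox loss is

$$
\mathcal L(q,\theta)=\sum_i\delta_iq_i\{\log S_i(q)-\log a_i\},\qquad S_i(q)=\sum_{j:y_j\ge y_i}a_jq_j,\tag{4}
$$

where terms with $q_i=0$ vanish. Ties and censoring are arbitrary. We assume that the scores are $C^2$ near $\Theta$ and that, on $\Theta$,

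$$
|f_i|\le B,\qquad \|\nabla f_i\|_2\le G,\qquad\|\nabla^2f_i\|_{\rm op}\le G,\tag{5}
$$

with $G\ge1$. This covers linear models and networks with smooth activations on bounded covariates. The number $\kappa=e^{2B}$ bounds the hazard ratios.

**Lemma 2 (Regularity of weighted Cox).** *Under (5), the Cox loss satisfies Assumption 1 with $A=12\kappa G^2$.*

Exact inner maximization is intractable even for nearly constant scores.

**Proposition 2 (Hardness of the exact inner step).** *Fix rational $\alpha,\epsilon\in(0,1)$. Given survival data with rational scores, a positive rational $w\in\mathcal W$, and a tolerance $\tau>0$ in binary, it is NP-hard to compute the inner maximum of the Cox loss to within $\tau$. This holds with uniform $\bar p$, distinct times, and $|f_i|\le1/200$.*

Inverse-polynomial accuracy, however, is attainable. We count arithmetic operations, comparisons, rounding, $\exp$, and $\log$ at unit cost, and we sort the times once.

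**Theorem 1 (Approximation scheme for the inner problem).** *Assume (5). Let $\tau\in(0,1]$ and $0\le b^-\le b^+$, with $\sum_ib_i^-\le1\le\sum_ib_i^+\le1/\alpha$. A deterministic algorithm maximizes the Cox loss over $\{q\in\mathcal S:b^-\le q\le b^+\}$ to additive error $\tau$ in*

$$
O(n)+\operatorname{poly}(\kappa,1/\alpha,1/\tau)
$$

*operations. An inner call reduces to $O(A\sigma^{-4})$ such problems with $\tau=\sigma^4/2$.*

Taking $b^-=0$ and $b^+=w/\alpha$ approximates the original inner problem in (1).

## 5 Algorithm

The algorithm applies the KL-projected weight update of KJC to an auxiliary sequence $u_t$ and moves the main iterate slowly toward it. Superscripts $w$ and $\theta$ denote the two blocks of a vector, and $\Pi_\Theta$ is Euclidean projection.

> **Algorithm 1: Averaged multiplier algorithm for the coupled DRO objective**
>
> **Input:** $x^{\rm init}\in\mathcal X$ and $\sigma$. Set $T=\sigma^{-2}$, $\beta=(1-\alpha)(1-\epsilon)\sigma^3$, and $\gamma=\sigma/\ell$.
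>
> 1. Set $x_0=x^{\rm init}$. Make an inner call at $x_0$, and let $\psi_0$ be the value obtained.
> 2. Start a round with $u_1=(\bar p,\theta_0)$.
> 3. For $t=1,\dots,T$:
>    - Set $x_t=(w_t,\theta_t)=(1-\beta)x_{t-1}+\beta u_t$.
>    - Make an inner call at $x_t$. Record its output $z_t$, its value $\psi_t$, and the vector $\tilde s_t$ of Proposition 1.
>    - Set $u^w_{t+1}=\arg\min_{v\in\mathcal W}\{\gamma\langle\tilde s_t^w,v\rangle+D_{\rm KL}(v\|u_t^w)\}$.
>    - Set $u^\theta_{t+1}=\Pi_\Theta(u_t^\theta-\gamma\tilde s_t^\theta)$.
> 4. If $\psi_T\le\psi_0-\sigma^2$, replace $(x_0,\psi_0)$ by $(x_T,\psi_T)$ and return to step 2.
> 5. Otherwise output $\hat x=((1-\sigma)w_0+\sigma\bar p,\ \theta_0)$.

### 5.1 Global convergence

**Theorem 2 (Global convergence).** *Under Assumption 1, for every $x^{\rm init}\in\mathcal X$, Algorithm 1 stops after at most $5A\sigma^{-4}$ inner calls. Its output is $\eta$-stationary for the original problem (1), where*

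$$
\eta=C\sigma\big(1+\log(1/\sigma)\big),
$$

*and it satisfies $F(\hat x)\le F(x^{\rm init})+\eta$. The pairs $(\mathsf q(z_t),\nu_t)$ of the last round, with $\nu_t$ from (3) and equal weights, certify (S1)–(S3).*

*For the Cox loss under (5), any prescribed accuracy $\eta\in(0,1)$ is therefore reached in $\widetilde O(\eta^{-4})$ iterations, with constants independent of $n$, $d$, $\bar p$, the times, and the event indicators. The total cost, including all inner calls, is*

$$
n(d+\log n)\cdot\operatorname{poly}\Big(\frac1\eta,\kappa,G,D,\frac1\alpha,\frac1{1-\alpha},\frac1{1-\epsilon}\Big)
$$

*operations, plus one evaluation of the scores and their gradients and one projection onto $\Theta$ per iteration.*

**Remark.** For linear scores, $\mathcal L(q,\cdot)$ is convex. Averaging its tangent inequalities at the $q_t$ and using (S1) and (S3) gives

$$
F(\hat w,\hat\theta)\le\min_{\theta\in\Theta}F(\hat w,\theta)+2\eta.
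$$

The fitted model is thus nearly globally optimal for the returned weights.

**Remark.** Unless $\mathrm P=\mathrm{NP}$, such certificates cannot always be computed in time polynomial in the input length and $\log(1/\eta)$. Indeed, take an instance of Proposition 2, and set $\bar p=w$, $\epsilon=0$, and $\Theta$ a single point. Then (S1) determines the inner maximum to within $\eta$.

### 5.2 Local convergence at trimmed solutions

We now return to the unmodified scheme analyzed by KJC. Let $s(x)=s(q,\nu,\theta)$ for a selected exact inner maximizer $q$ and a threshold $\nu$ with $r(q,\nu,x)=0$. For fixed $J\ge1$ and step size $\gamma$, one cycle maps $(w^0,\theta)$ to $(w^J,\theta^+)$ by

$$
\begin{aligned}
w^{j+1}&=\arg\min_{v\in\mathcal W}\{\gamma\langle s^w(w^j,\theta),v\rangle+D_{\rm KL}(v\|w^j)\},\qquad 0\le j<J,\\
\theta^+&=\Pi_\Theta\big(\theta-\gamma s^\theta(w^{J-1},\theta)\big).
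\end{aligned}\tag{6}
$$

The projection is inactive in their setting. The next result uses neither Assumption 1 nor boundedness of $\Theta$.

**Theorem 3 (Local convergence with zero weights).** *Suppose that, on a neighborhood of $x^\star$ in $\mathcal X$, the map $s$ is Lipschitz and, for some $c>0$,*

$$
\langle s(x),x-x^\star\rangle\ge c\,\rho(x),\qquad \rho(x)=\|x-x^\star\|_2^2+\sum_{i:w_i^\star=0}w_i.\tag{7}
$$

*Then, for every sufficiently small $\gamma>0$, the cycles (6) converge R-linearly to $x^\star$ from every sufficiently close feasible point with positive weights.*

*The hypotheses follow from (i)–(iii). They still follow when $w^\star$ has zero coordinates, provided these count as active bounds in (ii) and (iii), and (i) holds for the multipliers $(g-\nu)_+$ up to the boundary of $\mathcal X$.*

Algorithm 1 can supply the initialization for this local phase.

**Corollary 1 (From global to local convergence).** *Under Assumption 1, fix $x^{\rm init}$, and suppose the outputs $\hat x_k$ for a sequence $\sigma_k\to0$ converge to $x^\star$. Then $x^\star$ lies in the connected component of $\{F\le F(x^{\rm init})\}$ containing $x^{\rm init}$. If $\mathcal L$ is $C^1$ near the inner maximizers at $x^\star$, then $x^\star$ is stationary. If $x^\star$ satisfies the hypotheses of Theorem 3, then for small $\gamma$ and all large $k$, the cycles (6) started at $\hat x_k$ converge R-linearly to $x^\star$.*

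Convergent subsequences of outputs always exist because $\mathcal X$ is compact.

## 6 Conclusion

We proved that the coupled DRO problem can be solved to approximate stationarity from any initialization, without exact inner maximization or regularity of the inner solution. For the Cox loss, the full procedure takes polynomial time and is nearly linear in the sample size. We also extended the local linear rate to solutions that remove observations.

These results are theoretical. The approximation scheme has a high polynomial degree, and the constants depend on the hazard-ratio bound $\kappa$. We do not prove convergence of the single-step inner update used in the experiments of KJC. A practical inner solver with a comparable guarantee is a natural next goal.

## A Appendix

### A.1 The relaxed inner problem

We repeatedly use that $\|w\|_*\le1/(1-\epsilon)$ on $\mathcal W$, that $\|v\|_1\le\|v\|_*$, and that $\alpha+4\sigma\le(1+\alpha)/2$.

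**Proof of Lemma 1.** We bound the modulus of continuity of the loss and then transfer subpopulations between weight vectors.

*Step 1: Continuity.* Let $q,q'\in\mathcal S$ with $q\ge\sigma\bar p$. For $0<t\le1$ we have $q'+t(q-q')\ge t\sigma\bar p$, and $\int_0^1\ell_{t\sigma}\,dt=\ell+1\le2\ell$. Changing the parameter at $q$ and then integrating along this segment gives

$$
|\mathcal L(q,\theta)-\mathcal L(q',\theta')|\le A\|\theta-\theta'\|_2+2A\ell\|q-q'\|_*.\tag{8}
$$

*Step 2: Transfer.* Let $z\in\mathcal Z(w)$ and $m'\in[\alpha,\alpha+4\sigma]$, and put $\Delta=\sigma+\|w-w'\|_*$. The vector $\tilde z=\min(z,w')$ satisfies $\|\tilde z-z\|_*\le\Delta$ and $|m(\tilde z)-m'|\le4\Delta$. Define

$$
z'=\begin{cases}\dfrac{m'}{m(\tilde z)}\,\tilde z,&m(\tilde z)\ge m',\\[2mm]
\tilde z+\dfrac{m'-m(\tilde z)}{1-m(\tilde z)}\,(w'-\tilde z),&m(\tilde z)<m'.\end{cases}
$$

The denominators are at least $\alpha$ and $(1-\alpha)/2$, respectively. Hence $z'\in\mathcal Z(w')$, $m(z')=m'$, and $\|z'-z\|_*\le C\Delta$. It follows that $z/m(z)$, $z'/m'$, $\mathsf q(z)$, and $\mathsf q(z')$ are within $C\Delta$ of one another in $\|\cdot\|_*$.

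*Step 3: Comparison.* Let $z$ attain $\Psi(x)$ and take $m'=\alpha$. Then $z'/\alpha\in\mathcal Q_\alpha(w')$, so (8) and $P\ge0$ give the upper bound on $\Psi(x)-F(x')$. Conversely, let $q$ attain $F(x')$. Transfer $\alpha q\in\mathcal Z(w')$ to a vector in $\mathcal Z(w)$ of mass $\alpha+2\sigma$. The penalty vanishes there, and (8) gives the other bound. ∎

**Proof of Proposition 1.** The penalty keeps $z$ away from both mass constraints. We can therefore perturb $z$ and apply a second-order expansion.

*Step 1: Slack and curvature.* The vector $(\alpha+2\sigma)w$ is feasible, so $\Psi(x)\ge-A$. Hence $P(m(z))\le2A+\sigma^4\le3A$, and

$$
\alpha+\sigma\le m(z)\le\alpha+3\sigma,\qquad -2A\le\psi(z,\theta)\le A.\tag{9}
$$

Consider the convex set of pairs $(z,\theta)$ with $0\le z\le\bar p/(1-\epsilon)$, $\alpha\le m(z)\le\alpha+4\sigma$, and $\theta\in\Theta$. At any point of this set, the derivatives of $\mathsf q$ along a direction $(v,e)$ with $\|(v,e)\|_*\le1$ are

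$$
\dot q=\frac{1-\sigma}{m(z)}\Big(v-\frac{m(v)}{m(z)}z\Big),\qquad \ddot q=-\frac{2m(v)}{m(z)}\dot q.
$$

Both have $\|\cdot\|_*$-norm at most $C$. The second derivative of $\psi$ in this direction is

$$
\dot q^\top\nabla^2_{qq}\mathcal L\,\dot q+2\dot q^\top\nabla^2_{q\theta}\mathcal L\,e+e^\top\nabla^2_{\theta\theta}\mathcal L\,e+\langle\nabla_q\mathcal L,\ddot q\rangle-6A\sigma^{-2}m(v)^2.
$$

Since $\mathsf q(z)\ge\sigma\bar p$ and $\ell\le1/\sigma$, its absolute value is at most $C\sigma^{-2}$.

*Step 2: Part (a).* Let $0\le v\le w$. By (9), $z+\sigma^3(v-z)\in\mathcal Z(w)$. Near-optimality of $z$ and Step 1 give

$$
\sigma^4\ge\sigma^3\langle\nabla_z\psi,v-z\rangle-C\sigma^4.
$$

By (3), $\langle g-\nu,v-z\rangle\le C\sigma$. Choosing $v_i=w_i\mathbf 1\{g_i>\nu\}$ proves the residual bound.

Choosing $v=0$ and $v=w$, and using $\|g\|_{\bar p}\le A\ell$, gives $\nu m(z)\le C\ell$ and $-\nu(1-m(z))\le C\ell$. Thus $|\nu|\le C\ell$, which implies both norm bounds.

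*Step 3: Part (b).* Write $c=\nabla_z\psi(z,\theta)$ and set

$$
z_i'=\begin{cases}z_i+w_i'-w_i,&c_i>0\text{ and }w_i'\ge w_i,\\ \min(z_i,w_i'),&\text{otherwise.}\end{cases}
$$

Then $0\le z'\le w'$ and $|z_i'-z_i|\le|w_i'-w_i|$. By (9) and $\|w'-w\|_1\le\sigma$, we have $z'\in\mathcal Z(w')$. Moreover,

$$
c_i(z_i'-z_i)\ge(c_i)_+(w_i'-w_i)\qquad\text{for every }i.
$$

In the first case of the definition, this is an equality. If $c_i\le0$, it holds because $z_i'\le z_i$. If $c_i>0$ and $w_i'<w_i$, it holds because $z_i'-z_i=\min(0,w_i'-z_i)\ge w_i'-w_i$.

Now use $\Psi(x')\ge\psi(z',\theta')$ and expand $\psi$ at $(z,\theta)$, bounding the remainder by Step 1. ∎

### A.2 The weighted Cox loss

For $q\in\mathcal S$, let $Q_i(q)=\sum_{j:y_j\ge y_i}q_j$. Arrange the observations in order of decreasing time as consecutive subintervals of $[0,1]$ of lengths $q_i$. The interval of observation $i$ lies in $[0,Q_i(q)]$. Therefore every nonincreasing $\varphi\ge0$ satisfies

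$$
\sum_{i:q_i>0}q_i\varphi(Q_i(q))\le\int_0^1\varphi(t)\,dt.\tag{10}
$$

Adding a constant to all scores does not change (4), so in the proofs of Lemma 2 and Theorem 1 we assume $1\le a_i\le\kappa$. Then $Q_i\le S_i\le\kappa$. Let $\mathcal L_\lambda$ be the loss (4) with $S_i+\lambda$ in place of $S_i$. From $\log(1+t)\le\sqrt t$ and (10),

$$
0\le\mathcal L_\lambda-\mathcal L\le2\sqrt\lambda\qquad\text{on }\mathcal S\times\Theta.\tag{11}
$$

#### A.2.1 Regularity

**Proof of Lemma 2.** We differentiate the loss and control the small risk sets with (10).

By (11), $\mathcal L$ is a uniform limit of continuous functions. It is $C^2$ near every point with $q>0$. Since $|\log(S_i/a_i)|\le2B+\log(1/Q_i)$, inequality (10) gives $|\mathcal L|\le2B+1\le\kappa$.

Let $E_i$ and $\operatorname{Cov}_i$ denote mean and covariance under the weights $a_jq_j/S_i$ on the risk set of $i$. Then

$$
\nabla_\theta\mathcal L=\sum_i\delta_iq_i(E_i\nabla f-\nabla f_i),\qquad
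\nabla^2_{\theta\theta}\mathcal L=\sum_i\delta_iq_i\big(E_i\nabla^2f-\nabla^2f_i+\operatorname{Cov}_i(\nabla f)\big).
$$

Their norms are at most $2G$ and $2G+G^2$.

The gradient in $q$ is

$$
g_j=\delta_j\log(S_j/a_j)+H_j,\qquad H_j=a_j\sum_{i:y_i\le y_j}\frac{\delta_iq_i}{S_i}.\tag{12}
$$

Put $R_j=1+\log(1/Q_j(q))$. In the sum $\sum_{i:y_i\le y_j}q_i/Q_i$, the observations tied with $j$ contribute at most one. The strictly earlier observations occupy $[Q_j,1]$ and contribute at most $\int_{Q_j}^1dt/t$. Thus $H_j\le\kappa R_j$ and $|g_j|\le2\kappa R_j$.

The derivative of $\log(a_j/S_i)$ in a unit parameter direction $e$ has absolute value at most $2G$. Hence $|\partial_eg_j|\le2G(1+H_j)\le4G\kappa R_j$.

If $q\ge\sigma\bar p$, then $R_j\le\ell_\sigma+\log(1/Q_j(\bar p))$. Applying (10) to $\bar p$ with $\varphi(t)=\log^2t$ gives $\|R\|_{\bar p}\le\ell_\sigma+\sqrt2\le3\ell_\sigma$. This proves the bounds on $\nabla_q\mathcal L$ and $\nabla^2_{q\theta}\mathcal L$.

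Finally, $\|v\|_*\le1$ implies $|S_i(v)|\le S_i(\bar p)\le S_i(q)/\sigma$, so

$$
|v^\top\nabla^2_{qq}\mathcal L\,v|=\Big|\sum_i\delta_i\Big(2v_i\frac{S_i(v)}{S_i(q)}-q_i\frac{S_i(v)^2}{S_i(q)^2}\Big)\Big|\le\frac3{\sigma^2}.\qquad∎
$$

#### A.2.2 Hardness of exact maximization

**Proof of Proposition 2.** We reduce from Subset Sum, choosing the data so that the quadratic part of the loss encodes the instance.

*Step 1: Construction.* Let $c_1,\dots,c_k$ be positive integers with total $c$, and let the integer target $b$ satisfy $1\le b\le c$. Set

$$
n=\lceil k/\epsilon\rceil,\qquad \omega=\frac{1-\alpha}{200\,nc^3},\qquad y_i=i.
$$

Observations $i\le k$ are events, with $f_i=\omega(c_i/2-b)$ and $w_i=\alpha\omega c_i$. The others are censored, with $f_i=0$ and $w_i=(1-\alpha\omega c)/(n-k)$.

Since $n-k\ge(1-\epsilon)n$, we have $w\in\mathcal W$ for uniform $\bar p$. Also $|f_i|\le\omega c\le1/200$. The bounds $w_i/\alpha$ of the censored observations sum to at least one. The feasible event weights are therefore exactly $q_i=\omega\xi_i$ with $0\le\xi_i\le c_i$.

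*Step 2: Expansion.* For $i\le k$,

$$
S_i=1-\omega\sum_{j<i}\xi_j+\omega\sum_{j=i}^k\xi_j(e^{f_j}-1).
$$

The last term has absolute value at most $2\omega^2c^2$, so $|S_i-1|\le2\omega c$. Using $|\log(1+t)-t|\le t^2$ for $|t|\le1/2$, we get $|\log S_i+\omega\sum_{j<i}\xi_j|\le6\omega^2c^2$. Substitution in (4) gives

$$
\Big|\mathcal L(q)-\frac{\omega^2}2\big(b^2-\Gamma(\xi)\big)\Big|\le6\omega^3c^3\le0.03\,\omega^2,
$$

where

$$
\Gamma(\xi)=\Big(\sum_i\xi_i-b\Big)^2+\sum_i\xi_i(c_i-\xi_i).
$$

*Step 3: Gap.* If some subset sums to $b$, then $\min\Gamma=0$. Otherwise, let $e=\sum_i\min(\xi_i,c_i-\xi_i)$. The second term of $\Gamma$ is at least $e/2$. Rounding each $\xi_i$ to its nearer endpoint shows that $|\sum_i\xi_i-b|\ge1-e$. Considering $e\ge1/2$ and $e<1/2$ separately gives $\Gamma\ge1/4$.

The inner maximum is thus at least $\omega^2(b^2/2-0.03)$ in the first case and at most $\omega^2(b^2/2-0.095)$ in the second. The tolerance $\tau=\omega^2/100$ separates the cases, and all numbers have polynomial bit length. ∎

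#### A.2.3 The approximation scheme

**Proof of Theorem 1.** We merge the observations into a number of classes that is independent of $n$, and we optimize the class weights by dynamic programming. Round $\kappa$ up to an integer and set

$$
\lambda=\tau^2/16,\qquad h=1/\lceil24\kappa/(\lambda\tau)\rceil.
$$

For any data with $a_i\in[1,\kappa]$, we have $|\log((S_i+\lambda)/a_i)|\le\kappa/\lambda$ on the simplex. Also $S_i$ is $\kappa$-Lipschitz in $\|\cdot\|_1$. Hence $\mathcal L_\lambda$ is $(2\kappa/\lambda)$-Lipschitz on the simplex in that norm.

*Step 1: Merging observations.* Call a distinct time *heavy* if the bounds $b_i^+$ at that time sum to more than $h/2$. Each heavy time forms a block. Scan each run of remaining times in order, and close a block when its total bound exceeds $h/2$ or the run ends. This gives at most $4/(\alpha h)+1$ blocks. Each is a single time or has total bound at most $h$.

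Declare the times within each block tied, and round every $a_i$ up to a multiple of $h$. For feasible $q$, this changes $S_i$ by at most $\kappa h+h$ and $\log a_i$ by at most $h$. It therefore changes $\mathcal L_\lambda$ by at most $3\kappa h/\lambda$.

Group the observations by block, event indicator, and rounded $a_i$. There are $M=O(\kappa/(\alpha h^2))$ classes. The modified loss depends only on the class totals $\xi_1,\dots,\xi_M$, and it is the loss $\mathcal L_\lambda$ of a dataset with $M$ observations. The feasible totals are the simplex vectors between the summed lower and upper bounds of the classes. Any such vector lifts to a feasible $q$ by interpolating between $b^-$ and $b^+$ within each class.

*Step 2: Rounding weights.* Let $h'=h/M$, and round the class bounds outward to multiples of $h'$. Consider the vectors in $h'\mathbb Z^M$ that satisfy the rounded bounds and sum to one.

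Every feasible $\xi$ is within $\ell_1$-distance $h$ of such a grid vector: round all coordinates down, then round up as many fractional ones as needed to restore the sum. Conversely, every such grid vector is within $2h$ of a feasible vector. Clipping it to the original bounds moves it by at most $h$, and restoring the sum within those bounds moves it by at most another $h$.

*Step 3: Dynamic programming.* Process the blocks from latest to earliest, one class at a time. The state $(m,S,E)$ records the total weight so far, the sum of $a_j\xi_j$ so far, and the event weight in the current block. Start from $(0,0,0)$.

Choosing $\xi_j$ adds $(\xi_j,a_j\xi_j,\delta_j\xi_j)$ to the state and earns the reward $-\delta_j\xi_j\log a_j$. Closing a block earns $E\log(S+\lambda)$ and resets $E$ to zero. At that moment $S$ is the risk-set sum of the block, so the total reward equals the modified loss. We require $m=1$ at the end.

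The coordinates $m$ and $E$ lie in $h'\mathbb Z\cap[0,1]$, and $S$ lies in $hh'\mathbb Z\cap[0,\kappa]$. Keeping the best reward for each state therefore finds the best grid vector in $\operatorname{poly}(\kappa,1/\alpha,1/\tau)$ operations. We repair and lift this vector as above. Forming the classes and lifting take $O(n)$ further operations.

*Step 4: Error.* By (11), regularization costs at most $2\sqrt\lambda$. The modification in Step 1 is counted twice, and rounding and repair once each. The total error is at most

$$
2\sqrt\lambda+(6+2+4)\kappa h/\lambda\le\tau.
$$

*Step 5: Inner calls.* Take a grid in $[\alpha,\alpha+4\sigma]$ that starts at $\alpha$ and has spacing $\sigma^5/(24A)$. Scale a maximizer of (2) down until its mass reaches the grid. This preserves feasibility and leaves $\mathsf q(z)$ unchanged. Since $|P'|\le12A/\sigma$ on the interval, it costs at most $\sigma^4/2$.

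For a fixed mass $m$, the vector $\mathsf q(z)$ ranges exactly over

$$
\{q\in\mathcal S:\sigma\bar p\le q\le\sigma\bar p+(1-\sigma)w/m\}.
$$

The upper bounds have sum in $[1,1/\alpha]$. Solve each of these $O(A\sigma^{-4})$ problems to error $\sigma^4/2$, and select the pair $(m,q)$ with the best penalized value. Then $z=m(q-\sigma\bar p)/(1-\sigma)$ is a valid output of the inner call. ∎

### A.3 Global convergence analysis

We use the three-point inequality for mirror descent (Beck & Teboulle, 2003). If $u\in\mathcal W$ is positive and $u^+$ minimizes $\gamma\langle\mu,\cdot\rangle+D_{\rm KL}(\cdot\|u)$ over $\mathcal W$, then $u^+$ is positive and, for all $v\in\mathcal W$,

$$
\gamma\langle\mu,u^+-v\rangle\le D_{\rm KL}(v\|u)-D_{\rm KL}(v\|u^+)-D_{\rm KL}(u^+\|u).\tag{13}
$$

The same inequality holds for a projected gradient step, with half the squared Euclidean distance in place of $D_{\rm KL}$.

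**Proof of Theorem 2.** We first bound the number of rounds. In the last round, the lack of progress and a regret bound together control the averaged multipliers. We then transfer this control to the output point.

*Step 1: Termination and value.* By (9), all recorded values lie in $[-2A,A]$. Every round except the last lowers $\psi_0$ by at least $\sigma^2$. There are thus at most $3A\sigma^{-2}+1$ rounds and at most $5A\sigma^{-4}$ inner calls.

The starting point of every round satisfies $\Psi(x_0)\le\psi_0+\sigma^4\le\Psi(x^{\rm init})+\sigma^4$. Since $\|\hat x-x_0\|_*\le C\sigma$ in the last round, Lemma 1 gives

$$
F(x)\le F(x^{\rm init})+C\sigma\ell\quad\text{for }x=\hat x\text{ and for the start of every round.}\tag{14}
$$

From now on, consider the last round. Two points of $\mathcal W$ differ by at most $1/(1-\epsilon)$ in $\|\cdot\|_*$. Hence, for $0\le t\le T$,

$$
\|w_t-w_0\|_*\le\frac{T\beta}{1-\epsilon}=(1-\alpha)\sigma,\qquad\|x_t-\hat x\|_*\le C\sigma.\tag{15}
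$$

*Step 2: Lack of progress.* We have $x_{t-1}-x_t=\beta(x_{t-1}-u_t)$ and $\|w_{t-1}-w_t\|_1\le2\beta\le\sigma$. Proposition 1(b), applied at $x_t$ with $x'=x_{t-1}$, gives

$$
\psi_{t-1}+\sigma^4\ge\Psi(x_{t-1})\ge\psi_t+\beta\langle\tilde s_t,x_{t-1}-u_t\rangle-C\sigma^4.
$$

Sum over $t$ and use the stopping condition $\psi_0-\psi_T<\sigma^2$. This yields

$$
\frac1T\sum_{t=1}^T\langle\tilde s_t,x_{t-1}-u_t\rangle\le\frac{\sigma^2+CT\sigma^4}{\beta T}\le C\sigma.\tag{16}
$$

*Step 3: Regret.* Let $\mu=\tilde s_t^w\ge0$, $u=u_t^w$, and $u^+=u_{t+1}^w$. The Gibbs variational inequality and the bound $e^{-a}\le1-a+a^2/2$ for $a\ge0$ give

$$
\gamma\langle\mu,u-u^+\rangle-D_{\rm KL}(u^+\|u)\le\gamma\langle\mu,u\rangle+\log\sum_iu_ie^{-\gamma\mu_i}\le\frac{\gamma^2\|\mu\|_{\bar p}^2}{2(1-\epsilon)}.
$$

The corresponding Euclidean expression is at most $\gamma^2A^2/2$. Add these bounds to (13) and its Euclidean version, and sum over $t$. Since $D_{\rm KL}(v\|\bar p)\le\log\frac1{1-\epsilon}$ on $\mathcal W$ and $\|\tilde s_t\|_{\bar p}\le C\ell$, every $x'\in\mathcal X$ satisfies

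$$
\frac1T\sum_{t=1}^T\langle\tilde s_t,u_t-x'\rangle\le\frac{\log\frac1{1-\epsilon}+D^2/2}{\gamma T}+C\gamma\ell^2\le C\sigma\ell.
$$

Together with (15) and (16), this gives

$$
\frac1T\sum_{t=1}^T\langle\tilde s_t,\hat x-x'\rangle\le C\sigma\ell\qquad\text{for all }x'\in\mathcal X.\tag{17}
$$

*Step 4: Feasibility and (S1).* Write $\hat x=(\hat w,\hat\theta)$ and $q_t=\mathsf q(z_t)>0$. By (15) and $m(z_t)\ge\alpha$,

$$
\alpha q_t\le(1-\sigma)w_t+\alpha\sigma\bar p\le(1-\sigma)w_0+(1-\alpha)\sigma\bar p+\alpha\sigma\bar p=\hat w.
$$

Thus $q_t\in\mathcal Q_\alpha(\hat w)$. By $P\ge0$, (15), and Lemma 1,

$$
\mathcal L(q_t,\hat\theta)\ge\psi_t-C\sigma\ge\Psi(x_t)-C\sigma\ge F(\hat x)-C\sigma\ell.
$$

*Step 5: (S2) and (S3).* Let $g_t=\nabla_q\mathcal L(q_t,\theta_t)$ and $\hat g_t=\nabla_q\mathcal L(q_t,\hat\theta)$. Proposition 1(a) gives

$$
\langle(g_t-\nu_t)_+,w_t/\alpha\rangle-\langle g_t-\nu_t,z_t/\alpha\rangle\le C\sigma.
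$$

We have $\|w_t-\hat w\|_*\le C\sigma$, $\|z_t/\alpha-q_t\|_*\le C\sigma$, and $\|g_t-\nu_t\|_{\bar p}\le C\ell$. Assumption 1 and (15) also give $\|g_t-\hat g_t\|_{\bar p}\le C\sigma\ell$. Replacing $w_t$, $z_t/\alpha$, and $g_t$ in turn by $\hat w$, $q_t$, and $\hat g_t$ therefore shows that $r(q_t,\nu_t,\hat x)\le C\sigma\ell$.

Similarly, $|(1-\sigma)/m(z_t)-1/\alpha|\le C\sigma$, and $\nabla_\theta\mathcal L(q_t,\cdot)$ is $A$-Lipschitz. Hence $\|s(q_t,\nu_t,\hat\theta)-\tilde s_t\|_{\bar p}\le C\sigma\ell$. Since $\|\hat x-x'\|_*\le C$ on $\mathcal X$, inequality (17) implies (S3).

*Step 6: Cost for the Cox loss.* Lemma 2 supplies $A$. A prescribed accuracy $\eta$ is reached with $1/\sigma=O((C/\eta)\log(2C/\eta))$. The gradient (12) takes $O(n)$ operations by cumulative sums, and $\nabla_\theta\mathcal L=\sum_jq_j(H_j-\delta_j)\nabla f_j$ takes $O(nd)$. The KL step has the form $u_i^+=\min\{\bar p_i/(1-\epsilon),\Lambda u_ie^{-\gamma\mu_i}\}$, and sorting the breakpoints finds the normalizer $\Lambda$ in $O(n\log n)$ operations. Theorem 1 bounds the cost of each inner call. Multiplying by the number of iterations completes the proof. ∎

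### A.4 Local convergence analysis

**Proof of Theorem 3.** We show that a Bregman energy contracts over each cycle, and then derive (7) from (i)–(iii). In this proof, constants may depend on the instance and on $J$, but not on $\gamma$.

*Step 1: The energy.* Define

$$
V(x)=D_{\rm KL}(w^\star\|w)+\frac J2\|\theta-\theta^\star\|_2^2.
$$

Pinsker's inequality gives $V(x)\ge\frac12\|x-x^\star\|_2^2$. Also,

$$
D_{\rm KL}(w^\star\|w)=\sum_{i:w_i^\star=0}w_i+\sum_{i:w_i^\star>0}\Big(w_i^\star\log\frac{w_i^\star}{w_i}-w_i^\star+w_i\Big),
$$

so $V\le C\rho$ near $x^\star$.

Since $s$ is locally bounded, (13) with $v=u$ and Pinsker's inequality show that each weight step moves by at most $C\gamma$. The same holds for the parameter step. If $V(x)$ and $\gamma$ are small, the whole cycle from $x$ therefore stays in the neighborhood where the hypotheses hold.

*Step 2: Contraction.* Put $\xi_j=(w^j,\theta^+)$ for $1\le j\le J$, so that the cycle ends at $x^+=\xi_J$. Let

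$$
\Delta^2=\sum_{j<J}\|w^{j+1}-w^j\|_2^2+\|\theta^+-\theta\|_2^2.
$$

Every point at which (6) evaluates $s$ is within $C\Delta$ of every $\xi_j$. Add (13) with $v=w^\star$ over the $J$ weight steps, and add $J$ times its Euclidean version with $v=\theta^\star$. Pinsker's inequality and the Lipschitz property give

$$
V(x)-V(x^+)\ge\frac{\Delta^2}2+\gamma\sum_{j=1}^J\Big(\langle s(\xi_j),\xi_j-x^\star\rangle-C\Delta\|\xi_j-x^\star\|_2\Big).
$$

By (7) and Young's inequality, the right side is at least

$$
\Big(\frac12-C\gamma\Big)\Delta^2+\frac{c\gamma}2\sum_{j=1}^J\rho(\xi_j).
$$

For small $\gamma$, it follows that $V(x)\ge(1+c'\gamma)V(x^+)$ for some $c'>0$. Small sublevel sets of $V$ are thus invariant and $V$ decays geometrically. The lower bound on $V$ gives R-linear convergence.

*Step 3: Verification under (i)–(iii).* Under (i), $s$ is $C^1$ and hence locally Lipschitz. The threshold $\nu$ equals $g_i$ at a coordinate strictly between its bounds, so it is continuous. Consequently, coordinates with $g_i>\nu$ locally remain at $w_i/\alpha$, and those with $g_i<\nu$ remain at zero. Since $\sum_i\mathrm dq_i=0$,

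$$
\mathrm dF=\langle g-\nu,\mathrm dq\rangle+\langle\nabla_\theta\mathcal L,\mathrm d\theta\rangle=\langle s(x),\mathrm dx\rangle.
$$

Let $\zeta=\sum_i|w_i-w_i^\star|$, summed over the coordinates at which a bound is active at $x^\star$, including any zero coordinates. Decompose $x-x^\star=e+e'$ orthogonally, with $e$ in the subspace of (iii). Among directions preserving the simplex constraint, this subspace is the kernel of restriction to the active coordinates. Hence $\|e'\|_2\le C\zeta$.

By (ii), $\langle s(x^\star),x-x^\star\rangle\ge c_1\zeta$ for some $c_1>0$. By (iii) and a Taylor expansion of $s$, there is $c_2>0$ such that

$$
\langle s(x)-s(x^\star),x-x^\star\rangle\ge c_2\|e\|_2^2-C\zeta\|x-x^\star\|_2-o(\|x-x^\star\|_2^2).
$$

Add the two bounds and use $\|x-x^\star\|_2^2\le\|e\|_2^2+C\zeta^2$. Near $x^\star$, this gives $\langle s(x),x-x^\star\rangle\ge c(\|x-x^\star\|_2^2+\zeta)$ for some $c>0$, which implies (7). ∎

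**Proof of Corollary 1.** We pass to the limit first in the trajectories and then in the certificates.

By Lemma 1, $|F(x)-F(x')|\le C\sigma\ell_\sigma$ whenever $\|x-x'\|_*\le\sigma$, so $F$ is uniformly continuous. For each $k$, join the successive starting points of the rounds and the output by line segments. By (14) and (15), $F\le F(x^{\rm init})+o(1)$ on these paths. A subsequence of the paths converges in Hausdorff distance to a connected compact subset of $\{F\le F(x^{\rm init})\}$ containing $x^{\rm init}$ and $x^\star$. This proves the first claim.

By Carathéodory's theorem, each certificate can be reduced to $n+d+1$ pairs. Pass to a subsequence along which their mixture weights and their vectors $q$ converge. By (S1), the limits are inner maximizers at $x^\star$, so the gradients converge under the $C^1$ hypothesis. The thresholds are bounded because

$$
r(q,\nu,x)\ge\max\big\{\nu-\langle g,q\rangle,\ \langle g,w/\alpha-q\rangle-(1/\alpha-1)\nu\big\}.
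$$

Along a further subsequence they converge as well, and (S1)–(S3) hold in the limit with $\eta=0$.

The last claim follows from Theorem 3, since every $\hat x_k$ has positive weights and $\hat x_k\to x^\star$. ∎
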